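# The Large-scale Limit of ResNets Trained with Muon: Vanishing Fluctuations Become Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the joint limit of infinite depth $L$, hidden width $M$ and embedding dimension $D=O(M)$ for residual networks (ResNets) with two-layer blocks trained with Muon, that is, with orthogonalized momentum. Under gradient descent, the fluctuations of size $\sqrt{D/(ML)}$ created by the random initialization disappear. The limit is then gradient descent on a Gaussian Mean ODE whose hidden states span at most $d_{\rm in}+d_{\rm out}$ dimensions. We prove that this picture fails for Muon. Training has a deterministic limit, but it is not Muon run on the Gaussian Mean ODE. Orthogonalization raises the vanishing fluctuations to order one, the predictions change, and the hidden representation has infinite rank from the first step on. With a damping $\varepsilon$, the transition occurs at $\varepsilon\asymp\sqrt{D/(ML)}$, through a one-parameter family of distinct limits. For Gaussian-smooth activations that are sigmoidal or act on high-dimensional inputs, the result holds for any fixed number of steps and almost all batches and learning rates. The proof embeds the fluctuations in the state space of the limit. It then shows, by a triangular structure and analyticity, that later steps avoid the discontinuities of the polar factor.

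## 1 Introduction

Infinite-size models of neural networks are obtained by discarding the terms that vanish as the network grows. For ResNets with two-layer blocks trained by gradient descent (GD), Chaintron, Chizat and Maass [1] justified this in the joint limit $L,M,D\to\infty$. The random initial blocks add a noise of size $\sqrt{D/(ML)}$ to the hidden states, and this noise leaves no trace. What remains was later identified as GD on a *Gaussian Mean ODE* [2]. In that model the hidden states never leave the span of the embedding and unembedding matrices, however large $D$ is.

One would expect a change of optimizer to give the same limit model, trained with the new optimizer. We show that this is false for Muon [4, 5], an optimizer now used to train large language models [6]. The gradients of the limit model are rank deficient. In the finite network the missing directions are filled by the vanishing noise, and Muon gives them the same weight as the signal. We identify the limit that results and prove convergence to it.

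### 1.1 Muon on ResNets with depth-two blocks

**The model.** We equip $\mathbb R^D$ with the Euclidean inner product and $\mathbb R^M$ with the normalized one, $\langle f,f'\rangle=f^\top f'/M$. A matrix $V\in\mathbb R^{M\times D}$ thus has adjoint $V^*=V^\top/M$. For $x\in\mathbb R^{d_{\rm in}}$, the network computes
$$
\hat h^0=W_{\rm in}x,\qquad \hat h^\ell=\hat h^{\ell-1}+\tfrac1L(\hat V^\ell)^*\rho(\hat U^\ell\hat h^{\ell-1}),\qquad \hat y=W_{\rm out}^\top\hat h^L\in\mathbb R^{d_{\rm out}}. \tag{1}
$$
The entries of $\hat U_0^\ell$, $\hat V_0^\ell$, $\sqrt D\,W_{\rm in}$ and $\sqrt D\,W_{\rm out}$ are i.i.d., with a fixed centered subgaussian law of variance one. This is the model of [1] in the maximal local update regime, with hidden states divided by $\sqrt D$. As in the main theorem of [1], the embeddings are not trained.

**Training dynamics.** Step $k\in\{0,\dots,K-1\}$ uses a batch $(x_{k,i},y^*_{k,i})_{i\le N}$, the loss $\mathcal L_k=\frac12\sum_i|\hat y(x_{k,i})-y^*_{k,i}|^2$, and learning rates $\eta_k=(\eta_k^u,\eta_k^v)$. Given $\beta\in[0,1)$, with $0^0=1$, the update is
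$$
\hat U^\ell_{k+1}=\hat U^\ell_k-\eta^u_k\,\mathsf O_\varepsilon\Big(\sum_{j\le k}\beta^{k-j}\,LM\,\nabla_{U^\ell}\mathcal L_j\Big), \tag{2}
$$
and likewise for $\hat V^\ell$. The map $\mathsf O_\varepsilon$ keeps the singular vectors and sends each nonzero singular value $\sigma$ to $\sigma/\sqrt{\sigma^2+\varepsilon^2}$. Exact Muon is the case $\varepsilon=0$, where $\mathsf O_0$ is the polar factor. We set $\mathsf O_\infty=0$.

With $\alpha=D/(ML)$, all limits are taken along sequences such that
$$
L,M,D\to\infty,\qquad D\le C_0M,\qquad \varepsilon\to0,\qquad \varepsilon/\sqrt\alpha\to\kappa\in[0,\infty]. \tag{3}
$$
In particular $\alpha\to0$.

### 1.2 Main limit theorem

**Assumption 1.** The activation is not linear, $\rho(0)=0$, and $\|\rho^{(n)}\|_\infty\le C^n\sqrt{n!}$ for all $n\ge1$. The batch size satisfies $N\ge d_{\rm out}+2$. At least one of the following holds:

- (S) $d_{\rm in}\ge2$ and $\rho$ has finite limits at $\pm\infty$;
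- (H) $d_{\rm in}\ge NK$.

The derivative bounds hold for GELU, for erf, and for any Lipschitz function convolved with a Gaussian of arbitrarily small variance. We call $\kappa$ *admissible* if it is finite, or if it is infinite and (H) holds.

Section 2 defines deterministic outputs $y_k^\kappa$ and kernels $\Gamma_k^\kappa$ for each $\kappa\in[0,\infty]$. For $\kappa=\infty$ they are those of exact Muon run on the Gaussian Mean ODE.

**Theorem 1.1 (Large-scale limit of Muon).** *Let Assumption 1 hold and let $\kappa\ne\kappa'$ be admissible. For Lebesgue-almost all batches and learning rates, the following hold for every $k\in\{1,\dots,K\}$.*

1. *Along (3), for all inputs $x,x'$ and all $s\in[0,1]$, in probability,*
$$\hat y_k(x)\to y_k^\kappa(x),\qquad \big\langle\hat h_k^{\lceil sL\rceil}(x),\hat h_k^{\lceil sL\rceil}(x')\big\rangle\to\Gamma_k^\kappa(s;x,x').$$
2. *If $\kappa<\infty$ and $s>0$, the kernel $\Gamma_k^\kappa(s;\cdot,\cdot)$ has infinite rank. For every $n$, its Gram matrix at almost every $n$-tuple of inputs is positive definite. In contrast, $\Gamma_k^\infty(s;\cdot,\cdot)$ has rank at most $d_{\rm in}+d_{\rm out}$.*
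3. *For almost every $x$, we have $y_k^\kappa(x)\ne y_k^{\kappa'}(x)$. For $k=1$, this also holds with $\kappa<\kappa'=\infty$ under (S).*

Several comments are in order.

- *(The limit does not commute with the optimizer.)* Exact Muon on the ResNet converges to the dynamics $\kappa=0$. Exact Muon on the limit model is the dynamics $\kappa=\infty$.
- *(A sharp threshold.)* Under (H), the Gaussian Mean ODE is the limit along (3) if and only if $\varepsilon\gg\sqrt{D/(ML)}$. For $M\propto D$, the critical damping is $L^{-1/2}$.
- *(Use of the embedding dimension.)* After one exact Muon step, any labels on any fixed number $n$ of generic inputs can be fitted by a linear read-out of $\hat h^L$ whose norm stays bounded as the network grows. Under GD this fails for generic labels once $n>d_{\rm in}+d_{\rm out}$.
- *(Newton–Schulz iterations.)* Using $T$ cubic iterations gives the same limits as the damping $\varepsilon=(2/3)^T$ when $\kappa\in\{0,\infty\}$; see Remark A.2. As a rough indication only, the five tuned iterations of [4] amplify small singular values by about $485$, while $\sqrt{ML/D}\approx20$ for the largest Llama 3 shape [18].
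- *(Scope.)* The theorem applies almost surely when the samples and learning rates have a joint density. For repeated batches or exactly constant learning rates, convergence beyond the first step is conditional on a rank condition (Theorem 2.2). We obtain no rate of convergence, and we do not claim that the new features lower the loss.

### 1.3 Related work

**Large-scale limits of ResNets.** The limit of GD was derived formally in [7]. It was proved, with error $O(1/L+\sqrt{D/(ML)}+1/\sqrt D)$, in [3] and [1]. The linear dependence of the limit on the embeddings appears in [1, Section 4.3]. The Hilbert-space formulation that we use is due to [2], which also removes clipping and the constraint $D=O(M)$. Faster rates for the outputs are proved in [8]. Entrywise adaptive optimizers are treated in [9, 10].

**Scaling of matrix optimizers.** Scaling rules for learning rates and damping are proposed in [12, 13]. The closest work is that of Zhou and Bordelon [11]. They derive dynamical mean-field equations for $D/(ML)\to\alpha$, and model Muon by spectral clipping at a threshold of the order of the leading singular values. This corresponds to a fixed $\varepsilon>0$, for which the update is Lipschitz. The difference between exact and approximate orthogonalization near rank deficiency is studied for quadratic networks in [14]. To our knowledge, no large-scale limit of ResNets has been proved for exact orthogonalization, and the survival of the fluctuations at $\alpha=0$ has not been observed before.

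**Techniques.** The cavity expansion in Lemma 5.3 and the recursion (7) are adapted from [1]. Definition 5.4 is in the spirit of convergence in varying Hilbert spaces [16]. Lemma A.1 rests on the classical expansion of small singular values [15]. The saturation argument in Lemma 3.2 is standard for sigmoidal networks [19].

### 1.4 Notation

Hats denote finite networks. We write $(f\otimes b)a=\langle b,a\rangle f$. An index $\nu=(j,i)$ refers to sample $i$ of step $j$, and $\mu\prec\nu$ means that $\mu$ belongs to an earlier step. The subgaussian norm is $\|\cdot\|_{\psi_2}$. Constants $C$ do not depend on $L,M,D$ or on the layer. "Analytic" means real-analytic unless stated otherwise.

## 2 Main results on the limit dynamics

### 2.1 Limit dynamics

Put $g_{0,i}=-y^*_{0,i}$. For a standard Gaussian vector $u\in\mathbb R^{d_{\rm in}}$, define
$$
\Sigma^h_{ii'}=\mathbf E[\rho(u\cdot x_{0,i})\rho(u\cdot x_{0,i'})],\qquad
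\Sigma^b_{ii'}=\mathbf E[\rho'(u\cdot x_{0,i})\rho'(u\cdot x_{0,i'})]\;g_{0,i}\cdot g_{0,i'} .
$$

**Assumption 2.** The activation is $C^2$ with $\rho'$ and $\rho''$ bounded. The $g_{0,i}$ span $\mathbb R^{d_{\rm out}}$. The matrices $\Sigma^h$ and $\Sigma^b$ are positive definite.

Let $E^h$ and $E^b$ be copies of $L^2([0,1];\mathbb R^N)$, with inner products $\int a^\top\Sigma^ha'$ and $\int a^\top\Sigma^ba'$. The state space is
$$E=\mathbb R^{d_{\rm in}}\oplus\mathbb R^{d_{\rm out}}\oplus E^h\oplus E^b.$$
Let $\Pi^h$ and $\Pi^b$ be the Euclidean orthogonal projections of $\mathbb R^N$ onto $\{c:\sum c_ix_{0,i}=0\}$ and $\{c:\sum c_ig_{0,i}=0\}$. The fluctuations are represented by
$$\xi_i(s)=\mathbf 1_{[0,s]}\Pi^he_i\in E^h,\qquad \zeta_i(s)=\mathbf 1_{[s,1]}\Pi^be_i\in E^b .$$

Let $U_0,V_0:E\to\mathcal H=L^2(\Omega)$ be independent isonormal Gaussian processes that generate the $\sigma$-field of $\Omega$. We write $\mathbf E$ for the expectation on $\Omega$. Given operators $U_k(s),V_k(s):E\to\mathcal H$, the forward and backward passes are
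$$
\begin{aligned}
\partial_sh_k&=V_k^*\rho(p_k), & p_k&=U_kh_k, & h_k(0,x)&=x\in\mathbb R^{d_{\rm in}},\\
-\partial_sb_k&=U_k^*[\rho'(p_k)q_k], & q_k&=V_kb_k, & b_k(1,x,w)&=w\in\mathbb R^{d_{\rm out}}.
\end{aligned} \tag{4}
$$
The output $y_k(x)$ is the $\mathbb R^{d_{\rm out}}$-component of $h_k(1,x)$. The kernel is $\Gamma_k(s;x,x')=\langle h_k(s,x),h_k(s,x')\rangle$.

A subscript $(k,i)$ means evaluation at $x=x_{k,i}$ and $w=g_{k,i}:=y_k(x_{k,i})-y^*_{k,i}$. The *features* are $f_\nu=\rho(p_\nu)$ and $\phi_\nu=\rho'(p_\nu)q_\nu$. Since $U_0$ and $V_0$ are independent, $h_0\equiv x$, $b_0\equiv w$ and $y_0=0$.

At each depth, define the momentum $X$ and its first-order fluctuation $Y$ by
$$
\begin{aligned}
X_k^u&=\sum_{j\le k,\,i}\beta^{k-j}\phi_{j,i}\otimes h_{j,i}, & Y_k^u&=\beta^k\sum_i\phi_{0,i}\otimes\xi_i,\\
X_k^v&=\sum_{j\le k,\,i}\beta^{k-j}f_{j,i}\otimes b_{j,i}, & Y_k^v&=\beta^k\sum_if_{0,i}\otimes\zeta_i .
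\end{aligned} \tag{5}
$$
Let $P_X$ and $Q_X$ be the orthogonal projections onto $(\operatorname{ran}X)^\perp$ and $\ker X$. The limit update is
$$
U_{k+1}=U_k-\eta_k^uO_k^u,\quad V_{k+1}=V_k-\eta_k^vO_k^v,\qquad O=\mathsf O_0(X)+\mathsf O_\kappa(P_XYQ_X). \tag{6}
$$
Each $O(s)$ has norm at most one and is measurable in $s$. The vector fields in (4) are therefore globally Lipschitz, and (4)–(6) has a unique solution for every $\kappa$.

### 2.2 Convergence and non-degeneracy

Set $\tilde h_{0,i}=x_{0,i}+\xi_i$ and $\tilde b_{0,i}=g_{0,i}+\zeta_i$. At later steps, set $\tilde h_\nu=h_\nu$ and $\tilde b_\nu=b_\nu$. Let $I_k=\{(j,i):j\le k,\ \beta^{k-j}\ne0\}$.

**Definition 2.1.** Step $k$ is *non-degenerate* if, for almost every $s$, each of the four families $(\tilde h_\nu)$, $(\tilde b_\nu)$, $(f_\nu)$, $(\phi_\nu)$, indexed by $I_k$, is linearly independent.

Step $0$ is non-degenerate under Assumption 2. Indeed, for $s>0$, the relation $\sum c_i\tilde h_{0,i}=0$ forces both $\Pi^hc=c$ and $\Pi^hc=0$. The same argument applies to $\tilde b$, and the features have Gram matrices $\Sigma^h$ and $\Sigma^b$.

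**Theorem 2.2 (Convergence).** *Let Assumption 2 hold, and let the steps $0,\dots,k-1$ be non-degenerate. There are random linear maps $J:E\to\mathbb R^D$ such that, in probability along (3), for all $a,a'\in E$ and all $x$,*
$$
\langle Ja,Ja'\rangle\to\langle a,a'\rangle,\qquad \max_\ell|\hat h_k^\ell(x)-Jh_k(\ell/L,x)|\to0,\qquad \hat y_k(x)\to y_k(x).
$$

**Theorem 2.3 (Generic non-degeneracy).** *In the setting of Theorem 1.1, for almost all batches and learning rates, Assumption 2 holds, the steps $0,\dots,K-1$ are non-degenerate, and statements 2 and 3 of Theorem 1.1 hold.*

### 2.3 Heuristic derivation of the limit

At initialization, the backward vector of sample $i$ is $W_{\rm out}g_{0,i}$ plus $\sqrt\alpha$ times a random walk in depth. The gradient in $V^\ell$ therefore has $d_{\rm out}$ singular values of order one and $N-d_{\rm out}$ of order $\sqrt\alpha$. Orthogonalization makes them all equal to one. Neighbouring layers see almost the same value of the walk, so their updates add up instead of averaging out. As $D\to\infty$, the inner products between values of the walk concentrate on its covariance, which is the inner product between the indicators $\zeta_i(s)$. This explains (6).

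**Organization of the proofs.** Section 3 studies the structure of (4)–(6). Section 4 proves Theorem 2.3. Section 5 proves Theorem 2.2 and deduces Theorem 1.1.

## 3 Estimates on the limit dynamics

Throughout Sections 3 and 4, Assumption 1 is in force.

### 3.1 Triangular structure

For $k\ge1$, let $S_k^h(s)$ be the span of the $\xi_i(s)$ and of the $h_{j,i}(s)$ with $j<k$. Define $S_k^b(s)$ in the same way from $\zeta$ and $b$. By (6), $U_k-U_0$ maps into the span of the $\phi_{j,i}$ with $j<k$, and its adjoint maps into $S_k^h$. The same holds for $V_k-V_0$, with $f$ and $S_k^b$. Hence there are deterministic coefficients, depending on $s$, such that
$$
p_\nu=U_0h_\nu+\sum_{\mu\prec\nu}a_{\nu\mu}\,\rho'(p_\mu)q_\mu,\qquad q_\nu=V_0b_\nu+\sum_{\mu\prec\nu}a'_{\nu\mu}\,\rho(p_\mu). \tag{7}
$$

For $\delta\in[0,1]$, let $R_\delta$ be the orthogonal projection of $E$ onto the sum of two subspaces: the orthogonal complement of the $x_{0,i}$ in $\mathbb R^{d_{\rm in}}$, and the elements of $E^b$ supported in $[0,\delta]$. Put
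$$
\mathcal V_k^\delta=\operatorname{span}\{R_\delta h_{j,i}(\delta):1\le j<k\},\qquad \gamma_k(s,x,w)=\int_s^1\mathbf E[\rho''(p_k)q_k]\,dr .
$$

**Lemma 3.1.** *For $k\ge1$ and $s\in[\delta,1]$, modulo $\mathcal V_k^\delta$,*
$$
R_\delta h_k(s,x)\equiv R_\delta h_k(\delta,x),\qquad R_\delta b_k(s,x,w)\equiv\gamma_k(s,x,w)\,R_\delta h_k(\delta,x).
$$
*If $\kappa=\infty$, all $h_k$ and $b_k$ lie in $\mathbb R^{d_{\rm in}}\oplus\mathbb R^{d_{\rm out}}$.*

*Proof.* By (7), $p_k-U_0h_k$ and $q_k-V_0b_k$ are functions of the restrictions of $U_0$ to $S_k^h$ and of $V_0$ to $S_k^b$.

If $a\perp S_k^b$, then $V_0a$ is independent of $p_k$, so $\mathbf E[V_0a\,\rho(p_k)]=0$. If $a\perp S_k^h$, Gaussian integration by parts in $U_0a$ gives $\mathbf E[U_0a\,\rho'(p_k)q_k]=\langle a,h_k\rangle\,\mathbf E[\rho''(p_k)q_k]$. Therefore
$$
\partial_sh_k\in S_k^b(s),\qquad -\partial_sb_k\in\mathbf E[\rho''(p_k)q_k]\,h_k+S_k^h(s). \tag{8}
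$$

For $s\ge\delta$, the projection $R_\delta$ annihilates $x_{0,i}$, $\xi_i(s)$, $\zeta_i(s)$ and $\mathbb R^{d_{\rm out}}$. By induction on $k$, it maps $S_k^h(s)$ and $S_k^b(s)$ into $\mathcal V_k^\delta$. Integrating (8) proves the first claim.

If $\kappa=\infty$, then (8) holds with $\xi$ and $\zeta$ omitted from the spans. The second claim follows by induction. ∎

### 3.2 Independence of the features

**Lemma 3.2.** *Consider (7) with arbitrary coefficients and nonzero vectors $h_\nu,b_\nu$. Suppose that the $h_\nu$ are linearly independent, or that (S) holds and they are pairwise non-parallel. Then each of the families $(\rho(p_\nu))$ and $(\rho'(p_\nu)q_\nu)$ is linearly independent.*

*Proof.* Write $U_0h_\nu=u\cdot h_\nu$ and $V_0b_\nu=v\cdot b_\nu$, where $u,v$ are standard Gaussian vectors on the finite-dimensional spans. By continuity, an almost sure linear relation, with coefficients $c_\nu$, holds for every $(u,v)$.

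Suppose that the $h_\nu$ are independent. For fixed $v$, the triangular map $u\mapsto(p_\nu)$ is onto, so the $p_\nu$ are free variables. Since $\rho$ is not constant, the first family is independent. For the second family, choose $\nu$ in the latest step that carries a nonzero coefficient, with $c_\nu\ne0$. Set $p_\mu=0$ for $\mu\ne\nu$. The relation then says that $c_\nu\rho'(p_\nu)\,v\cdot b_\nu$ does not depend on $p_\nu$. This is impossible because $\rho$ is not linear.

Suppose now that (S) holds and the $h_\nu$ are pairwise non-parallel. Then $\rho$ is bounded, and $\rho'\to0$ at infinity because $\rho''$ is bounded. Fix $\nu$ and choose $\theta\perp h_\nu$ with $\theta\cdot h_\mu\ne0$ for all $\mu\ne\nu$. Replace $u$ by $u+\lambda\theta$ and let $\lambda\to\infty$.

The sums in (7) stay bounded, so $p_\mu\to\pm\infty$ for $\mu\ne\nu$. It follows that $p_\nu\to u\cdot h_\nu$ and $q_\nu\to v\cdot b_\nu+\text{const}$. The two kinds of relation become
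$$c_\nu\rho(u\cdot h_\nu)=\text{const},\qquad c_\nu\rho'(u\cdot h_\nu)(v\cdot b_\nu+\text{const})=0,$$
for all $(u,v)$. Either one gives $c_\nu=0$. ∎

### 3.3 Analyticity

**Lemma 3.3.** *Suppose that, for every $s\in[0,1]$, the vectors $h_\nu(s),b_\nu(s)$ of steps $0,\dots,k$ satisfy the hypotheses of Lemma 3.2. Then, for each $s$, the quantities $h_{k+1}$, $b_{k+1}$ and $\gamma_{k+1}$ are analytic in $(\eta_k,x,w)\in\mathbb R^{2+d_{\rm in}+d_{\rm out}}$.*

*Proof.* We first prove two bounds, uniform in $s$, by induction on $j\le k$. The coefficients in (7) up to step $j$ are bounded, and the Gram matrices of both feature families up to step $j$ have bounded inverses.

The second bound at $j-1$ gives the first at $j$, because $(U_j-U_0)h_\nu$ and $(V_j-V_0)b_\nu$ are bounded in $\mathcal H$. Next, the Gram matrices are continuous functions of the coefficients and of the vectors $h_\nu,b_\nu$. These vectors are continuous in $s$, so the arguments range over a compact set on which Lemma 3.2 applies. This gives the second bound at $j$.

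By (7), the features grow at most linearly in the Gaussian variables $U_0h_\nu,V_0b_\nu$. They are thus uniformly subgaussian. By the bound on the inverse Gram matrices, so are all unit vectors in the span of either family. Consequently
$$\|A(s)a\|_{\psi_2}\le C|a|\qquad\text{for }A\in\{U_k,V_k,O_k^u,O_k^v\}.$$

By Assumption 1, $\rho$ extends to an entire function, with
$$|\rho'(z)|+|\rho''(z)|\le Ce^{C(\operatorname{Im}z)^2},\qquad |\rho(z)|\le C|z|e^{C(\operatorname{Im}z)^2}.$$
Let $(\eta_k,h,b)$ range over the complex $r$-neighbourhood of a bounded real set, and put $p=U_{k+1}(s)h$. Then $\|\operatorname{Im}p\|_{\psi_2}\le Cr$. For small $r$, the variables $\rho(p)$, $\rho'(p)$ and $\rho''(p)$ are therefore bounded in $L^4$, uniformly in $s$.

The vector fields in (4) and the integrand of $\gamma_{k+1}$ are thus bounded on this neighbourhood, uniformly in $s$. They are holomorphic there by the theorems of Fubini and Morera. Picard iteration shows that the solutions depend holomorphically on the parameters. ∎

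The same estimate shows that $a\mapsto\rho(U_0a)$ and $a\mapsto\rho''(U_0a)$ are analytic with values in $\mathcal H$.

## 4 Non-degeneracy of the limit dynamics

A nonzero analytic function vanishes only on a null set. We use the following consequence.

**Lemma 4.1.** *Let $a$ map $\mathbb R^d$ into a vector space, and suppose that its compositions with a separating family of linear forms are analytic. If the values of $a$ span an infinite-dimensional space, then for every finite-dimensional $\mathcal V$ and almost every $(x_1,\dots,x_n)$, the vectors $a(x_i)$ are linearly independent modulo $\mathcal V$.*

*Proof.* Some finite combination of the forms vanishes on $\mathcal V$ but not on all values of $a$. So $\{x:a(x)\in\mathcal V\}$ is null. Conclude by induction on $n$. ∎

### 4.1 The first step

Let $\mathcal F=\operatorname{span}\{\rho(U_0x_{0,i})\}$.

**Lemma 4.2.** *For almost every first batch, Assumption 2 holds, and for every nonzero $\omega\in\mathcal F$ the function $x\mapsto\langle\omega,\rho''(U_0x)\rangle$ is not identically zero.*

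*Proof.* Assumption 2 follows from Lemma 3.2 and $N\ge d_{\rm out}$. By Lemma 4.1, it remains to show that the analytic kernel $\mathbf E[\rho(U_0x')\rho''(U_0x)]$ has infinite rank.

Restrict both variables to a line through the origin. For $Z$ standard Gaussian, the Taylor coefficients of the kernel are
$$\frac{\rho^{(n)}(0)\,\rho^{(m+2)}(0)}{n!\,m!}\,\mathbf EZ^{n+m}.$$
A kernel of finite rank would have a coefficient matrix of finite rank.

Since $\rho$ is Lipschitz and not linear, it is not a polynomial. So $\rho^{(n)}(0)\ne0$ on an infinite set $S$ of integers $n\ge2$ of equal parity. For $n\in S$ and $m\in S-2$, the coefficients equal $(n+m-1)!!$, up to nonzero row and column factors. The rows of the matrix $((n+m-1)!!)$ have distinct growth rates as $m\to\infty$, so they are independent. ∎

Fix such a batch, and write $X=X_0^v$ and $O=O_0^v$. The operator $X$ has rank $d_{\rm out}$ and vanishes on $E^b$. So $T=\mathsf O_0(X)^*$ maps $\mathcal H$ onto $\mathbb R^{d_{\rm out}}$, and $T^*$ takes its values in $\mathcal F$.

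Let $\iota_sc=(1-s)^{-1/2}\mathbf 1_{[s,1]}c$, an isometry from $(\mathbb R^N,\Sigma^b)$ into $E^b$. Then $P_XY_0^v(s)Q_X=\sqrt{1-s}\,Z_0\iota_s^*$, where $Z_0$ is independent of $s$ and has range $\mathcal F_2=\mathcal F\ominus\operatorname{ran}X$. Take a singular value decomposition $Z_0=\sum_n\sigma_n\,\omega_n\otimes c_n$, which has $N-d_{\rm out}$ terms. For $s<1$, it gives
$$
O(s)^*f=Tf+\sum_n\lambda_n(s)\langle\omega_n,f\rangle\,\mathbf 1_{[s,1]}c_n,\qquad \lambda_n(s)=\big(1-s+\kappa^2/\sigma_n^2\big)^{-1/2}. \tag{9}
$$

We will propagate three properties.

- $(\mathrm A_k)$ If $\kappa<\infty$, then for each $\delta=1/n$, the vectors $R_\delta h_k(\delta,x)$, $x\in\mathbb R^{d_{\rm in}}$, span an infinite-dimensional space.
- $(\mathrm B_k)$ For almost every $s$, $\gamma_k(s,\cdot,\cdot)\not\equiv0$.
- $(\mathrm C_k)$ $y_k^\kappa\not\equiv y_k^{\kappa'}$.

**Proposition 4.3.** *Let $\kappa\neq\kappa'$ belong to $[0,\infty]$. Then $(\mathrm A_1)$, $(\mathrm B_1)$ and $(\mathrm C_1)$ hold for almost every $\eta_0$.*

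*Proof.* Lemma 3.3 applies with $k=0$. So it suffices to show that each relevant analytic function is nonzero somewhere, using Fubini's theorem for $(\mathrm B_1)$ and countably many Gram determinants for $(\mathrm A_1)$.

Take $\eta_0=(0,\eta)$. Then $h_1(s,x)=x+z(s)$ with $z\perp\mathbb R^{d_{\rm in}}$, and
$$\partial_sz=-\eta\,O(s)^*\rho(U_0(x+z)).$$
The variable $U_0z$ is independent of $U_0|_{\mathbb R^{d_{\rm in}}}$. For $\omega\in\mathcal F$, the quantity $\langle\omega,\rho(U_0(x+z))\rangle$ is therefore even in $z$, and
$$
\langle\omega,\rho(U_0(x+z))\rangle=\langle\omega,\rho(U_0x)\rangle+\tfrac12|z|^2\langle\omega,\rho''(U_0x)\rangle+O(|z|^4). \tag{10}
$$

*Property $(\mathrm B_1)$.* We have $q_1=V_0b_1-\eta Ob_1$, and $V_0b_1$ is independent of $p_1$. Hence
$$\partial_\eta\gamma_1(s,x,w)\big|_{\eta=0}=-(1-s)\langle T^*w,\rho''(U_0x)\rangle.$$
For $s<1$, this is not identically zero, by Lemma 4.2.

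*Property $(\mathrm C_1)$.* By (10), $z(s)=-\eta\int_0^sO(r)^*\rho(U_0x)\,dr+O(\eta^3)$. Inserting this back and using (9) gives
$$
y_1^\kappa(x)=-\eta\,T\rho(U_0x)-\tfrac12\eta^3\,\Lambda_\kappa(x)\,T\rho''(U_0x)+O(\eta^5),
$$
where
$$
\Lambda_\kappa(x)=\tfrac13|T\rho(U_0x)|^2+\sum_n\langle\omega_n,\rho(U_0x)\rangle^2\int_0^1\!\!\int_0^1\Big(\int_0^{s\wedge t}\lambda_n\Big)^2dt\,ds .
$$
For almost every $x$, we have $T\rho''(U_0x)\ne0$ by Lemma 4.2. We also have $\langle\omega_1,\rho(U_0x)\rangle\ne0$ for almost every $x$, since this holds at some $x_{0,i}$. For such $x$, $\Lambda_\kappa(x)$ is strictly decreasing in $\kappa\in[0,\infty]$. So the coefficients of $\eta^3$ differ.

*Property $(\mathrm A_1)$.* As $\dim\mathcal F_2\ge2$, we can choose a nonzero $\omega\in\mathcal F_2$ with $\mathbf E\omega=0$. Put $\mu(x,z)=\langle\omega,\rho(U_0(x+z))\rangle$. By (9), the $E^b$-component of $R_\delta h_1(\delta,x)$ is the function
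$$t\in[0,\delta]\mapsto-\eta\sum_nc_n\int_0^t\lambda_n(r)\langle\omega_n,\rho(U_0h_1(r,x))\rangle\,dr.$$
Since $\lambda_n>0$, a linear relation between the vectors $R_\delta h_1(\delta,x)$ at finitely many inputs implies the same relation between the functions $r\mapsto\mu(x,z(r))$ on $[0,\delta]$.

Now let $\eta\to\infty$. The operator $O(s)$ is norm-continuous at $s=0$. So $z(t/\eta)$ converges, uniformly for $t\in[0,1]$, to the solution $\bar z(t,x)$ of the finite-dimensional equation
$$\partial_t\bar z=\mathsf v(x,\bar z):=-O(0)^*\rho(U_0(x+\bar z)),\qquad\bar z(0)=0.$$
Linear independence is an open condition. It therefore suffices to show that the kernel $m(t,x)=\mu(x,\bar z(t,x))$ has infinite rank on $[0,1]\times\mathbb R^{d_{\rm in}}$.

Suppose that its rank is finite. Then all the functions
$$m_n(x)=\partial_t^nm(0,x)=\big((\mathsf v\cdot\nabla_z)^n\mu\big)(x,0)$$
lie in one finite-dimensional space of analytic functions. The nonzero elements of such a space vanish at the origin to bounded order.

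Give $x$ weight $2$ and $z$ weight $1$. The field $\mathsf v$ is even in $z$ and vanishes at $(0,0)$, because $\rho(0)=0$. Its Taylor series thus has weighted order at least $2$, and $\mathsf v\cdot\nabla_z$ raises weighted orders by at least $1$. So $m_n$ vanishes at the origin to order at least $n/2$. It follows that $m_n\equiv0$ for large $n$.

Since $\mathsf v$ is analytic and globally Lipschitz, $m(\cdot,x)$ is analytic on $\mathbb R$. It is therefore a polynomial. It is also bounded, because $\langle\omega,\rho(U_0z)\rangle=0$ by independence, which gives $|\mu(x,z)|\le C|x|$. Hence it is constant and $m_2\equiv0$. But (10) gives
$$m_2(x)=\langle\omega,\rho''(U_0x)\rangle\,|\mathsf v(x,0)|^2 .$$
The first factor is not identically zero, by Lemma 4.2. The second is nonzero at $x_{0,1}$, because $O(0)^*$ is injective on $\mathcal F$. Both are analytic, so we have a contradiction. ∎

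### 4.2 Proof of Theorem 2.3

We choose the parameters in the order: batch $0$, $\eta_0$, batch $1$, $\eta_1$, and so on. All objects are Borel functions of the parameters. By Fubini's theorem, we may discard a null set at each stage. We run the argument for $\kappa$ and $\kappa'$ together.

Under (H), take all inputs linearly independent and set $\mathcal D=\{0\}$. Otherwise (S) holds and $\kappa<\infty$; take the inputs nonzero and pairwise non-parallel, and set $\mathcal D=\{1/n:n\ge1\}$. Consider the property

- $(\mathrm G_k)$ For each $\delta\in\mathcal D$, the vectors $R_\delta h_{j,i}(\delta)$ with $1\le j\le k$ are linearly independent. For these indices, $\gamma_{j,i}(s)\ne0$ for almost every $s$. All $g_{j,i}$ with $j\le k$ are nonzero.

**Consequences of $(\mathrm G_k)$.** Let $s\ge\delta$ with $\delta\in\mathcal D$. By Lemma 3.1, the vectors $R_\delta h_{j,i}(s)$, $1\le j\le k$, are obtained from the $R_\delta h_{j,i}(\delta)$ by a unitriangular matrix. The vectors $R_\delta b_{j,i}(s)$ are obtained from them by a triangular matrix with diagonal $(\gamma_{j,i}(s))$. Moreover, $R_\delta$ annihilates all vectors of step $0$. So $(\tilde h_\nu(s))$ and $(\tilde b_\nu(s))$ are independent for almost every $s$.

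The same argument shows that, for *every* $s\in[0,1]$, the $h_\nu(s)$ are independent under (H), and nonzero and pairwise non-parallel otherwise. At $s=0$, this is the choice of inputs. Also, $b_\nu(s)\ne0$, since $b_\nu$ solves a linear equation with a nonzero terminal value. Thus Lemmas 3.2 and 3.3 apply. In particular, step $k$ is non-degenerate.

**Base case.** Lemma 4.2 and Proposition 4.3 give Assumption 2 and $(\mathrm A_1)$–$(\mathrm C_1)$. Property $(\mathrm G_0)$ holds for nonzero labels.

**Choice of batch $k$.** Assume $(\mathrm G_{k-1})$ and $(\mathrm A_k)$–$(\mathrm C_k)$. By Lemma 3.3, $h_k$ and $\gamma_k$ are analytic in $(x,w)$. The first part of $(\mathrm G_k)$ is automatic under (H). Otherwise it holds for almost all inputs, by $(\mathrm A_k)$ and Lemma 4.1.

By $(\mathrm B_k)$ and Fubini's theorem, almost every $(x,w)$ satisfies $\gamma_k(s,x,w)\ne0$ for almost every $s$. The map $(x,y^*)\mapsto(x,y_k(x)-y^*)$ preserves Lebesgue measure. So $(\mathrm G_k)$ holds for almost every batch.

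**Choice of $\eta_k$.** By Lemma 3.3, $h_{k+1}$, $\gamma_{k+1}$ and $y_{k+1}$ are analytic in $(\eta_k,x,w)$. At $\eta_k=0$ they equal $h_k$, $\gamma_k$ and $y_k$. The Gram determinants of $(\mathrm A_{k+1})$ and the functions of $(\mathrm B_{k+1})$ and $(\mathrm C_{k+1})$ are therefore not identically zero. So these three properties hold for almost every $\eta_k$. This closes the induction.

**Conclusion.** Statement 3 follows from $(\mathrm C_k)$ and analyticity in $x$, with Proposition 4.3 covering its last case. For statement 2, let $\kappa<\infty$ and $s>0$, and pick $\delta=1/n\le s$. By $(\mathrm A_k)$ and Lemma 3.1, the vectors $h_k(s,x)$ span an infinite-dimensional space, and Lemma 4.1 applies. The case $\kappa=\infty$ is the last claim of Lemma 3.1. ∎

## 5 Convergence

This section uses only Assumption 2. In probability, the columns of $[W_{\rm in},W_{\rm out}]$ have a Gram matrix that tends to the identity, and $\ell^4$ norms that tend to zero. By conditioning and passing to subsequences, we may take the embeddings to be deterministic with these properties.

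Let $u^{\ell m},v^{\ell m}\in\mathbb R^D$ be the rows of $\hat U_0^\ell,\hat V_0^\ell$. We use Lyapunov's central limit theorem (CLT) in the following form. The projections of a row on finitely many vectors, with a convergent Gram matrix and vanishing $\ell^4$ norms, converge to a Gaussian vector in law and with all moments.

We view quantities attached to layer $\ell=\lceil sL\rceil$ as functions of $s$. "In measure" refers to $\mathbb P\otimes ds$. Since $D\le C_0M$, the quantity
$$\Lambda(s)=1+\|\hat U_0(s)\|_{\rm op}+\|\hat V_0(s)\|_{\rm op}$$
has bounded moments of all orders. This follows from the bound $C(\sqrt M+\sqrt D+t)$ on the Euclidean operator norm of a subgaussian matrix, valid with probability $1-2e^{-t^2}$ [17, Theorem 4.4.5].

### 5.1 Embedding the fluctuations

For $a=(x,w,a^h,a^b)\in E$, let $\bar a^h_\ell,\bar a^b_\ell$ be the averages of $a^h,a^b$ over $[\frac{\ell-1}L,\frac\ell L]$. Define
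$$
Ja=W_{\rm in}x+W_{\rm out}w+\frac1{\sqrt{DML}}\sum_{\ell,m}\big(v^{\ell m}\theta_h^{\ell m}+u^{\ell m}\theta_b^{\ell m}\big),
$$
where
$$
\theta_h^{\ell m}=\sum_i\bar a^h_{\ell,i}\,\rho(u^{\ell m}\!\cdot W_{\rm in}x_{0,i}),\qquad
\theta_b^{\ell m}=\sum_i\bar a^b_{\ell,i}\,\rho'(u^{\ell m}\!\cdot W_{\rm in}x_{0,i})\;v^{\ell m}\!\cdot W_{\rm out}g_{0,i}.
$$

**Lemma 5.1.** *We have $\mathbb E|Ja|^2\le C|a|^2$. Moreover, $\langle Ja,Ja'\rangle\to\langle a,a'\rangle$ and $\|Ja\|_{\ell^4}\to0$ in probability.*

*Proof.* Let $a$ belong to $E^h$ or to $E^b$, so that $Ja=(DML)^{-1/2}\sum r^{\ell m}\theta^{\ell m}$ with $r\in\{u,v\}$. The terms are independent. They are centered because they are linear in $v^{\ell m}$. Also, $\|\theta^{\ell m}\|_{L^8}\le C|\bar a_\ell|$.

For a fixed $c\in\mathbb R^D$, this gives $\mathbb E\langle Ja,c\rangle^2\le C|a|^2|c|^2/D$. Summing over a basis proves the first claim. The same bound shows that $Ja$ is asymptotically orthogonal to the embeddings.

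By the first claim and density, we may assume that $a$ and $a'$ are continuous. Each coordinate of $Ja$ has fourth moment at most $C/D^2$, which proves the $\ell^4$ claim.

In $\langle Ja,Ja'\rangle$, the sum over pairs of distinct units has second moment at most $C(ML)^2D/(DML)^2=C/D$. The diagonal part is
$$\frac1{ML}\sum_{\ell,m}\frac{r^{\ell m}\cdot r'^{\ell m}}D\,\theta^{\ell m}\theta'^{\ell m}.$$
The ratio tends in $L^2$ to $1$ if $r=r'$, and to $0$ otherwise. The law of large numbers and the CLT identify the limit as $\langle a,a'\rangle$. ∎

Let $\hat b_k^\ell(x,w)$ be the gradient of $w\cdot\hat y_k(x)$ with respect to $\hat h^\ell$. It solves the discrete version of the backward equation in (4).

**Lemma 5.2 (First passes).** *Uniformly in $\ell$, we have $\mathbb E|\hat b_0^\ell(x_{0,i},w)-W_{\rm out}w|^2\le C\alpha|w|^2$, and*
$$
\mathbb E\big|\hat h_0^\ell(x_{0,i})-W_{\rm in}x_{0,i}-\sqrt\alpha\,J(\mathbf 1_{[0,\ell/L]}e_i)\big|^2\le C\alpha^2,
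$$
$$
\mathbb E\big|\hat b_0^\ell(x_{0,i},g_{0,i})-W_{\rm out}g_{0,i}-\sqrt\alpha\,J(\mathbf 1_{[\ell/L,1]}e_i)\big|^2\le C\alpha^2,
$$
*where the indicators belong to $E^h$ and $E^b$ respectively.*

*Proof.* The forward pass is a martingale. Its increments have second moment $\frac\alpha L\mathbb E\rho(u\cdot\hat h^{\ell-1})^2$. Grönwall's lemma gives $\mathbb E|\hat h^\ell-\hat h^0|^2\le C\alpha$. Replacing $\hat h^{\ell-1}$ by $\hat h^0$ in every increment thus costs $C\alpha^2$ in mean square. This proves the forward estimate.

The backward pass is not adapted, so we expand it in the forward direction. For $n\ge\ell$, let $\Phi_n=\partial\hat h^n/\partial\hat h^\ell$. Each column of $\Phi_n$ is a martingale in $n$, and the same computation gives $\mathbb E\|\Phi_n-I\|_F^2\le C\alpha D$. Telescoping $\hat b^\ell=\Phi_L^\top W_{\rm out}w$ yields
$$
\hat b^\ell-W_{\rm out}w=\frac1{ML}\sum_{n>\ell,\,m}\Phi_{n-1}^\top u^{nm}\;\rho'(u^{nm}\cdot\hat h^{n-1})\;v^{nm}\cdot W_{\rm out}w .
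$$
The last factor makes the terms orthogonal in $L^2$. Replacing $\Phi_{n-1}$ by $I$ therefore costs $C\alpha D/(ML)=C\alpha^2$ in mean square. Replacing $\hat h^{n-1}$ by $\hat h^0$ then costs $C\frac D{ML}\max_n\mathbb E|\hat h^n-\hat h^0|^2\le C\alpha^2$. Both costs scale with $|w|^2$.

The remaining sum has second moment at most $C\alpha|w|^2$. For $w=g_{0,i}$, it equals $\sqrt\alpha J(\mathbf 1_{[\ell/L,1]}e_i)$. ∎

### 5.2 The cavity estimate

The vectors $Ja$ are built from the same weights that later act on them. The next lemma shows that this dependence is harmless. For $\mathbf a\in E^r$ and a Lipschitz function $\varphi:\mathbb R^{2r}\to\mathbb R$, put
$$
F=\varphi(U_0\mathbf a,V_0\mathbf a)\in\mathcal H,\qquad \hat F(s)=\varphi(\hat U_0(s)J\mathbf a,\hat V_0(s)J\mathbf a)\in\mathbb R^M. \tag{11}
$$

**Lemma 5.3.** *We have $\|\hat F(s)\|\to\|F\|$ in measure. If $\varphi\in C_c^\infty$, then for every interval $I$,*
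$$\int_I\hat V_0(s)^*\hat F(s)\,ds-|I|\,JV_0^*F\to0$$
*in probability. The same holds with $U$ in place of $V$.*

*Proof.* Cut the interval into $n$ equal pieces. For each piece, let $\mathbf a'$ be obtained from $\mathbf a$ by setting its $E^h$- and $E^b$-components to zero on the $1/n$-neighbourhood of that piece. Then $|\mathbf a-\mathbf a'|\to0$ as $n\to\infty$, uniformly over the pieces.

By Lemma 5.1 and the moment bounds on $\Lambda$, replacing $\mathbf a$ by $\mathbf a'$ changes each quantity in the statement by at most $C\max|\mathbf a-\mathbf a'|$ in $L^1$. For $L\ge n$, the vectors $J\mathbf a'$ are independent of the layers in the piece. We may therefore assume that $\mathbf c=J\mathbf a$ is independent of the layers under consideration, and condition on it.

The units are now i.i.d. The conditional variance of $\|\hat F(s)\|^2$ is at most $C(1+|\mathbf c|^4)/M$. Its conditional mean tends to $\|F\|^2$ by Lemma 5.1 and the CLT. This proves the first claim.

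The integral has conditional variance at most $C\alpha$. Its conditional mean is $|I|\,\mathbb E[v\,\varphi(z,z')]$, with $(z,z')=(u\cdot\mathbf c,v\cdot\mathbf c)$. Let $\mathbf c^d\in\mathbb R^r$ collect the $d$-th coordinates of $\mathbf c$. Expand around $z'-v_d\mathbf c^d$, which is independent of $v_d$, to get
$$\mathbb E[v_d\,\varphi(z,z')]=\mathbf c^d\cdot\mathbb E\nabla_{z'}\varphi(z,z')+O(|\mathbf c^d|^2).$$
The vector of remainders has norm $O(\|\mathbf c\|_{\ell^4}^2)$, which tends to zero. The CLT and the Gaussian identity $V_0^*F=\sum_ja_j\,\mathbf E\partial_{z'_j}\varphi(U_0\mathbf a,V_0\mathbf a)$ conclude the proof. ∎

### 5.3 Tracking the limit

A *simple field* is a pair $(F,\hat F)$ as in (11), where $\varphi$ may depend on $s$ as a step function. For a path $Z$, put $[\![Z]\!]=\limsup\mathbb E\int_0^11\wedge\|Z(s)\|\,ds$, with the upper limit taken along (3).

**Definition 5.4.** Let $a:[0,1]\to E$ and $f:[0,1]\to\mathcal H$ be measurable and deterministic. For random paths $\hat a$ in $\mathbb R^D$ and $\hat f$ in $\mathbb R^M$, we write
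$$
\hat a\rightsquigarrow a\ \text{ if }\ [\![\hat a-Ja]\!]=0,\qquad \hat f\rightsquigarrow f\ \text{ if }\ \inf_{(F,\hat F)\text{ simple}}\big([\![f-F]\!]+[\![\hat f-\hat F]\!]\big)=0 .
$$
A path of operators $\hat A$ *tracks* $A$ if these two relations imply $\hat A\hat a\rightsquigarrow Aa$ and $\hat A^*\hat f\rightsquigarrow A^*f$, respectively.

**Lemma 5.5.**

1. *Inner products between paths related by $\rightsquigarrow$ converge in measure to those of their limits.*
2. *The relation $\rightsquigarrow$ is stable under linear combinations whose coefficients converge in measure to deterministic functions.*
3. *If $\hat a\rightsquigarrow a$, then $\hat U_0\hat a\rightsquigarrow U_0a$ and $\hat V_0\hat a\rightsquigarrow V_0a$.*
4. *If $\hat p\rightsquigarrow p$ and $\hat q\rightsquigarrow q$, then $\rho(\hat p)\rightsquigarrow\rho(p)$ and $\rho'(\hat p)\hat q\rightsquigarrow\rho'(p)q$.*
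5. *Suppose that $\hat f\rightsquigarrow f$, that $\sup_s\|f(s)\|<\infty$, and that $\int\|\hat f\|^4ds$ is tight. Then, in probability, and likewise for $U$,*
$$\sup_t\Big|\int_0^t\hat V_0^*\hat f\,ds-J\int_0^tV_0^*f\,ds\Big|\to0.$$

*Proof.* By Lemma 5.3, simple fields satisfy $[\![\hat F-\hat F']\!]=[\![F-F']\!]$. So $\hat f\rightsquigarrow f$ implies $[\![\hat f-\hat F]\!]\le[\![f-F]\!]$ for every simple field. In particular, we may always choose approximations with $\varphi\in C_c^\infty$.

Statement 1 follows from Lemmas 5.1 and 5.3 by polarization. Statement 2 follows by approximating the coefficients by step functions. Statement 3 holds by definition when $\hat a=Ja$ and $a$ is a step function. It extends to the general case by the bounds on $\Lambda$ and $\mathbb E|Ja|^2$.

In statement 4, the first claim holds because $\rho$ is Lipschitz. For the second, choose a bounded simple approximation $Q$ of $q$, and then a simple approximation $P$ of $p$. The field $\rho'(P)Q$ is simple, and
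$$\|\rho'(\hat p)\hat q-\rho'(\hat P)\hat Q\|\le C\|\hat q-\hat Q\|+C\|\hat Q\|_\infty\|\hat p-\hat P\|.$$
The same inequality holds without hats.

For statement 5, take approximations $F$ with $\varphi\in C_c^\infty$ and $\|F(s)\|\le\sup\|f\|$. By bounded convergence, $\int\|\hat F\|^4\to\int\|F\|^4$ in probability. The fourth-moment bounds then turn closeness in measure into closeness in $L^2(ds)$. By Cauchy–Schwarz against $\Lambda$, convergence for fixed $t$ reduces to Lemma 5.3. Both integrals are $\frac12$-Hölder in $t$ with tight constants, so the convergence is uniform. ∎

### 5.4 Proofs of Theorems 2.2 and 1.1

We show by induction that $\hat U_k-\hat U_0$ tracks $U_k-U_0$, and likewise for $V$. This is trivial for $k=0$. Assume that it holds at step $k$. The updates have norm at most one, so $\|\hat U_k(s)\|_{\rm op}+\|\hat V_k(s)\|_{\rm op}\le C\Lambda(s)$.

**Forward pass.** Let $\bar h^\ell=Jh_k(\ell/L,x)$. Since $h_k$ is Lipschitz in $s$, we have $\bar h^{\ell-1}\rightsquigarrow h_k$. Moreover, $\max_\ell|\bar h^\ell|\le|Jx|+\int|J\partial_sh_k|$ is tight.

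Lemma 5.5 gives $\rho(\hat U_k^\ell\bar h^{\ell-1})\rightsquigarrow\rho(p_k)$. Apply statement 5 to $\hat V_0$, and the induction hypothesis to $\hat V_k-\hat V_0$. In the latter term, convergence in measure implies convergence in $L^1(ds)$, because the $L^2(ds)$ norms are tight. We obtain
$$
\Delta:=\max_n\Big|\bar h^n-W_{\rm in}x-\frac1L\sum_{\ell\le n}(\hat V_k^\ell)^*\rho(\hat U_k^\ell\bar h^{\ell-1})\Big|\to0 .
$$
By Grönwall's lemma, $\max_\ell|\hat h_k^\ell-\bar h^\ell|\le\Delta\exp(C\int\Lambda^2)$, which tends to zero in probability. Since $W_{\rm out}w=Jw$, Lemma 5.1 gives $\hat y_k(x)\to y_k(x)$. In particular, the residuals $\hat g_{k,i}$ converge to $g_{k,i}$.

**Backward pass.** Put $\bar b^\ell=Jb_{k,i}(\ell/L)$. By Lemma 5.5, $\rho'(\hat U_k^\ell\hat h_{k,i}^{\ell-1})\hat V_k^\ell\bar b^\ell\rightsquigarrow\phi_{k,i}$. As above, $\bar b$ solves the summed backward recursion up to a vanishing error. This recursion is linear, with increments of operator norm at most $C\Lambda^2/L$. So $\max_\ell|\hat b_{k,i}^\ell-\bar b^\ell|\to0$.

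Thus the vectors $\hat h_\nu^{\ell-1},\hat b_\nu^\ell$ and the features $\hat f_\nu,\hat\phi_\nu$ of all steps up to $k$ are related by $\rightsquigarrow$ to their limits.

**Update.** Suppose that step $k$ is non-degenerate. We treat $V$; the argument for $U$ is the same, with $\hat\Pi=\Pi^h$.

Let $\hat\Pi$ be the orthogonal projection onto $\{c:\sum c_i\hat g_{0,i}=0\}$. Since the $g_{0,i}$ span $\mathbb R^{d_{\rm out}}$, we have $\hat\Pi\to\Pi:=\Pi^b$ in probability. Extend both projections by zero to $\mathbb R^{I_k}$, or set them to zero if $I_k$ omits step $0$. Define operators on $\mathbb R^{I_k}$ by
$$
Ac=\sum_\nu\beta^{k-j}c_\nu f_\nu,\qquad Bc=\sum_\nu c_\nu\tilde b_\nu,
$$
$$
\hat Ac=\sum_\nu\beta^{k-j}c_\nu\hat f_\nu,\qquad \hat Bc=\sum_\nu\big((I-\hat\Pi+\alpha^{-1/2}\hat\Pi)c\big)_\nu\,\hat b_\nu .
$$

The leading terms $W_{\rm out}\hat g_{0,i}$ cancel exactly on the range of $\hat\Pi$. By Lemma 5.2 and linearity in $w$,
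$$\alpha^{-1/2}(\hat b_{0,i}-W_{\rm out}\hat g_{0,i})\rightsquigarrow\mathbf 1_{[s,1]}e_i.$$
Hence $\hat Be_\nu\rightsquigarrow Be_\nu$, and also $\hat Ae_\nu\rightsquigarrow Ae_\nu$. The matrices $\hat S_A=(\hat A^*\hat A)^{1/2}$ and $\hat S_B=(\hat B^*\hat B)^{1/2}$ therefore converge in measure to limits $S_A,S_B$. These are invertible for almost every $s$, by non-degeneracy.

Since $LM\nabla_{V^\ell}\mathcal L_j=\sum_i\hat f_{j,i}\otimes\hat b_{j,i}$, the momentum is exactly $\hat A(I-\hat\Pi+\sqrt\alpha\,\hat\Pi)\hat B^*$. Its limit counterparts are $X_k^v=A(I-\Pi)B^*$ and $Y_k^v=A\Pi B^*$. Outside a set of vanishing measure, $\hat A\hat S_A^{-1}$ and $\hat B\hat S_B^{-1}$ are isometries, and the update equals $\hat A\hat\Theta\hat B^*$ with
$$
\hat\Theta=\hat S_A^{-1}\,\mathsf O_\varepsilon\Big(\hat S_A(I-\hat\Pi)\hat S_B+\sqrt\alpha\,\hat S_A\hat\Pi\hat S_B\Big)\,\hat S_B^{-1}.
$$

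We apply Lemma A.1 with $X=S_A(I-\Pi)S_B$ and $Y=S_A\Pi S_B$. Its hypothesis holds because $Y$ maps $\ker X$ bijectively onto $S_A\operatorname{ran}\Pi$, which is a complement of $\operatorname{ran}X$. Arguing along almost everywhere convergent subsequences, we find that $\hat\Theta$ converges in measure to a deterministic $\Theta$ with $A\Theta B^*=O_k^v$.

By statements 1 and 2 of Lemma 5.5, the update tracks $O_k^v$. This closes the induction and proves Theorem 2.2. Theorem 1.1 follows from Theorems 2.2 and 2.3. ∎

## Appendix A. Orthogonalization at two scales

**Lemma A.1.** *Let $X_n\to X$ and $Y_n\to Y$ be $r\times r$ matrices with $\operatorname{rank}X_n=\operatorname{rank}X$. Suppose that $P_XY$ is injective on $\ker X$. If $\tau_n>0$, $\tau_n\to0$, $\varepsilon_n\to0$ and $\varepsilon_n/\tau_n\to\kappa$, then*
$$\mathsf O_{\varepsilon_n}(X_n+\tau_nY_n)\to\mathsf O_0(X)+\mathsf O_\kappa(P_XYQ_X).$$

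*Proof.* Let $r_1=\operatorname{rank}X$. Split the singular value decomposition as $X_n+\tau_nY_n=T_n+R_n$, where $T_n$ carries the $r_1$ largest singular values. By the Eckart–Young theorem, $R_n=O(\tau_n)$. So $T_n\to X$, and the projections $P_n=P_{T_n}$ and $Q_n=Q_{T_n}$ tend to $P_X$ and $Q_X$.

We have $P_nX_n=R_n-\tau_nP_nY_n=O(\tau_n)$, and similarly $X_nQ_n=O(\tau_n)$. The pseudo-inverses $X_n^+$ are bounded, so
$$P_nX_nQ_n=(P_nX_n)X_n^+(X_nQ_n)=O(\tau_n^2).$$
Hence $R_n/\tau_n=P_n(X_n/\tau_n+Y_n)Q_n\to P_XYQ_X$. This limit has rank $r-r_1$, and so does $R_n$ for large $n$. Finally,
$$\mathsf O_{\varepsilon_n}(T_n+R_n)=\mathsf O_{\varepsilon_n}(T_n)+\mathsf O_{\varepsilon_n/\tau_n}(R_n/\tau_n),$$
and $(\varepsilon,Z)\mapsto\mathsf O_\varepsilon(Z)$ is continuous for $\varepsilon\in[0,\infty]$ and $Z$ of fixed rank. ∎

**Remark A.2 (Newton–Schulz).** The cubic iteration divides a matrix by its Hilbert–Schmidt norm. It then applies $\pi(\sigma)=(3\sigma-\sigma^3)/2$ to the singular values $T$ times. On $[0,1)$, each application multiplies $\sigma$ by at most $3/2$, and multiplies $\sigma/\sqrt{1-\sigma^2}$ by at least $3/2$. With $\varepsilon=(2/3)^T$, this gives
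$$\frac{\sigma}{\sqrt{\sigma^2+\varepsilon^2}}\le\pi^{\circ T}(\sigma)\le\min(1,\sigma/\varepsilon).$$
In Lemma A.1, $r_1$ singular values are of order one and the others are of order $\tau_n$. If $X\ne0$ and $\kappa\in\{0,\infty\}$, the iteration therefore has the same limit as $\mathsf O_{\varepsilon_n}$, and Section 5 applies unchanged.
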